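# A sharp lower bound on the intensity tail inside a lossless cavity with complex Gaussian modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fyodorov and Safonova found that the intensity $I$ inside a lossless chaotic cavity with broken time-reversal invariance and $M$ open channels has a density with the tail $I^{-(M+2)}$. We determine how far this tail can be suppressed by changing the spectrum. The mode amplitudes remain independent complex Gaussians, while the GUE levels are replaced by any stationary nondegenerate spectrum of the same density that obeys a mild Weyl law. We prove that the decay is never faster than $I^{-(M+2)}$, and for equivalent channels of any strength we find the least possible coefficient. It is attained by the equidistant spectrum and by no other. At perfect coupling it is $2/(M+2)$ times the GUE coefficient. Optimizing also over all couplings, equal or not, cannot bring this factor below $2/(M+3)$. The same bounds hold for the tail of the limiting law of the maximal intensity over many points.

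## I. Introduction

This paper concerns very large intensities of a monochromatic wave inside a lossless cavity fed through $M$ antennas, and the extent to which they can be made rare.

In the Heidelberg approach, a closed chaotic cavity with broken time-reversal invariance is represented by a large matrix from the Gaussian Unitary Ensemble (GUE). In this setting Fyodorov and Safonova [1] computed the density of the intensity at an interior point. For perfectly coupled channels carrying the total flux $\mathcal I$ it is

$$
\mathcal P_{\rm GUE}(I)=(M+1)\frac{\mathcal I^{M+1}}{(I+\mathcal I)^{M+2}} .\tag{1}
$$

They also found the limiting law of the maximal intensity over many points, whose tail has the same exponent. A recent review is [2].

Power laws of this kind are familiar from time delays, where they are attributed to rare narrow resonances [3,4]. Narrow resonances are sensitive to the neighbouring levels. Fyodorov and Savin [5] related their distribution to spectral determinants. Gorin et al. [6] combined Gaussian couplings with a Poisson spectrum and found a broader width distribution than in the chaotic case. These works treat particular level ensembles. We know of no bound on the tail that is valid across spectra.

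The GUE model has two independent ingredients: Gaussian mode amplitudes and Wigner–Dyson levels. We keep the first and leave the second free. We show that no choice of levels in the class defined below improves the exponent in Eq. (1), and that at perfect coupling the coefficient can be divided by exactly $(M+2)/2$ and by no more.

The question turns into a one-dimensional crystallization problem. Optimality of the lattice on the line is known for wide classes of pair potentials [7–9]. The energy met here contains many-body terms of both signs, whose order grows with $M$, so those results do not apply directly. We bound it using a chain of de Branges spaces [10]. The argument is related in spirit to the fact that differentiation evens out real zeros [11] and increases their suitably normalized discriminant [12,13], although we do not use those theorems.

## II. Formulation of the problem and main results

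We measure the energy $x$ in units of the mean level spacing. The levels $\dots<x_{-1}<x_0\le 0<x_1<\dots$ form a translation-invariant point process of unit density. We call the spectrum *admissible* if almost surely

$$
x_n=n+O(|n|^\theta),\qquad |n|\to\infty,\qquad\text{for some }\theta<1 .\tag{2}
$$

By the Chebyshev and Borel–Cantelli arguments, this holds whenever the number variance on an interval of length $L$ is $O(L^{2-\delta})$ with $\delta>0$. The class thus contains the GUE (sine) process, the Poisson process, and every periodic pattern probed at a uniformly random frequency. The *picket fence* is the uniformly shifted lattice $\mathbb Z$.

Mode $n$ has a coupling vector $\mathbf w_n\in\mathbb C^M$ and an amplitude $\xi_n$ at the observation point. All their components are centred circular complex Gaussians, independent of each other and of the levels, with

$$
\langle|w_{nc}|^2\rangle=\gamma_c/\pi,\qquad \langle|\xi_n|^2\rangle=1,\qquad \gamma_c>0 .
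$$

Perfect coupling means $\gamma_c=1$. The incoming amplitudes form a fixed vector $\mathbf a\neq0$, and $\mathcal I=\|\mathbf a\|^2$.

Retain the modes $|n|\le N$, put $\hat H=\operatorname{diag}(x_n)$, and let $\hat W$ have rows $\mathbf w_n^\dagger$. The field of [1], written in the eigenbasis, is

$$
u=\pi^{-1/2}\,\boldsymbol\xi^{T}(x-\hat H+i\hat W\hat W^\dagger)^{-1}\hat W\mathbf a
=\frac1{\sqrt\pi}\sum_n\xi_n\frac{\mathbf w_n^\dagger\mathbf b}{x-x_n},\tag{3}
$$

where

$$
\mathbf b=(1+i\hat K(x))^{-1}\mathbf a,\qquad \hat K(x)=\sum_n\frac{\mathbf w_n\mathbf w_n^\dagger}{x-x_n}.\tag{4}
$$

As in [1], we take $N\to\infty$ first. Given the levels, the series for $\hat K$ converges almost surely and in every $L^p$. Indeed, its centred terms are independent with variances $O(n^{-2})$, and by Eq. (2) the means of the terms $\pm n$ add up to $O(n^{\theta-2})$, where we take $\theta\ge0$. The convergence is locally uniform in $x$ away from the levels.

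Averaging over $\xi_n$ shows that $I=|u|^2$ has the form

$$
I=\tau\eta,\qquad \tau=\frac1\pi\sum_n\frac{|\mathbf w_n^\dagger\mathbf b|^2}{(x-x_n)^2},\tag{5}
$$

with $\eta$ a unit exponential variable independent of $\tau$. Such conditionally Gaussian descriptions were used by Brouwer [14]. The density of $I$, which does not depend on $x$, is therefore

$$
\mathcal P(I)=\big\langle \tau^{-1}e^{-I/\tau}\big\rangle .\tag{6}
$$

### A. Tail of the single-point intensity

Define the tail amplitude

$$
\mathcal A=\liminf_{I\to\infty}\frac{I^{M+2}\,\mathcal P(I)}{(M+1)\,\mathcal I^{M+1}},\tag{7}
$$

so that Eq. (1) has $\mathcal A=1$. Put

$$
\gamma=(\gamma_1\cdots\gamma_M)^{1/M},\qquad r=\frac{1-\gamma}{1+\gamma}.
$$

**Main result.** *For every $M\ge1$, every admissible spectrum, all couplings $\gamma_c>0$ and every input $\mathbf a\ne0$,*

$$
\mathcal A\ \ge\ A_M(r):=\frac{2}{M+2}\,\frac{(1-r^{M+1})(1-r^{M+2})}{(1-r)(1-r^2)^{M+1}} .\tag{8}
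$$

*Equality holds if and only if all $\gamma_c$ are equal and the spectrum is the picket fence. In that case the lower limit in Eq. (7) is a limit.*

For equivalent channels the formulas of [1] give (see Appendix B)

$$
\mathcal A_{\rm GUE}=\frac{1-r^{2M+2}}{(1-r^2)^{M+1}},\qquad
\frac{A_M(r)}{\mathcal A_{\rm GUE}}=\frac{2}{M+2}\,\frac{1-r^{M+2}}{(1-r)(1+r^{M+1})}.\tag{9}
$$

The ratio tends to one at weak coupling, $r\to1$, and equals $2/(M+2)$ at perfect coupling.

**Remark 1.** By Eq. (8), the minimum of $\mathcal A$ over all admissible spectra and all couplings is exactly $A_M^*=\min_{|r|<1}A_M(r)$. It satisfies

$$
\frac2{M+3}<A_M^*<\frac2{M+2}.\tag{10}
$$

The upper bound follows from $A_M'(0)>0$. For $r\ge0$ we have $A_M(r)\ge2/(M+2)$. For $r<0$ we have $(1-r^{M+1})(1-r^{M+2})\ge1-r^2$, so

$$
\tfrac{M+2}{2}A_M(r)\ge e^{-|r|+Mr^2}\ge e^{-1/(4M)}>1-\tfrac1{M+3}.
$$

The optimal cavity is therefore overcoupled. For one channel, $A_1^*=1/\sqrt3$ at $\gamma=\sqrt3$.

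**Remark 2.** There is no universal upper bound. By Eqs. (14) and (15) below, $\mathcal A$ is at least a positive multiple of $\int R_2(x)x^{-2}dx$, where $R_2$ is the two-level correlation function. Hence $\mathcal A=\infty$ for Poisson levels, and even for linear level repulsion.

**Remark 3.** The assumption on the coupling amplitudes cannot be dropped. Take $M=1$, the picket fence, and $|w_n|^2=1/\pi$ for all $n$. Then $K=\cot\pi(x-x_0)$ and $\tau\equiv\mathcal I$, so the Rayleigh law holds exactly.

### B. The maximal intensity in a multipoint observation

Distant observation points $l=1,\dots,L$ are described by independent copies of the sequence $\xi_n$. Then $I_l=\tau\eta_l$ with independent unit exponentials $\eta_l$. Since $\max_{l\le L}\eta_l/\ln L\to1$ almost surely,

$$
\sigma_{\max}:=\lim_{L\to\infty}\frac{\max_{l\le L} I_l}{\mathcal I\ln L}=\frac{\tau}{\mathcal I}.\tag{11}
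$$

Under the assumptions of the main result, and with the same cases of equality,

$$
\liminf_{\sigma\to\infty}\ \sigma^{M+1}\operatorname{Prob}(\sigma_{\max}>\sigma)\ \ge\ \frac{A_M(r)}{(M+1)!}.\tag{12}
$$

For the perfectly coupled GUE cavity, [1] found the density $\sigma^{-M-2}e^{-1/\sigma}/M!$, for which the left side is $1/(M+1)!$. The best possible factor at perfect coupling is again $2/(M+2)$.

## III. Method and derivation of the main results

We set $\mathcal I=1$. Let $\langle\cdot\rangle_0$ denote the average seen from a typical level placed at $x_0=0$, that is, the Palm average. It is characterized by Campbell's formula [15]:

$$
\Big\langle\sum_nG(-x_n;\omega-x_n)\Big\rangle=\Big\langle\int_{\mathbb R} G(x;\omega)\,dx\Big\rangle_0,\qquad G\ge0 .\tag{13}
$$

Here $\omega$ is the configuration of levels and amplitudes, and $\omega-x_n$ is its translate. Under $\langle\cdot\rangle_0$, Eq. (2) still holds and the amplitudes keep their law.

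Let $\hat K_0(x)$ be the sum in Eq. (4) without the term $n=0$. With $\mathbb E_w$ the average over the couplings alone, define

$$
D=\mathbb E_w\big|\det(1+i\hat K_0(0))\big|^2,\qquad
\mathcal B=\frac{M+1}{(4\gamma)^M}\,\langle D\rangle_0\in(0,\infty].\tag{14}
$$

Note that $D\ge\mathbb E_w|\hat K_0(0)_{11}|^2\ge(\gamma_1/\pi)^2\sum_{n\ne0}x_n^{-2}$, which is the estimate used in Remark 2.

Section III A reduces the tails to $\mathcal B$. Section III B splits $D$ into two nonnegative terms. These are minimized in Secs. III C and III D, and the results are combined in Sec. III E.

### A. From the tail to a determinant

We show that for every admissible spectrum

$$
\mathcal A\ge\mathcal B,\qquad \liminf_{t\to\infty}t^{M+1}\operatorname{Prob}(\tau>t)\ge\frac{\mathcal B}{(M+1)!},\tag{15}
$$

and that for the picket fence both limits exist and both relations are equalities.

Let $V=(x_{-1}/2,x_1/2)$ be the set of energies closest to the level $x_0=0$. Let $\varphi\ge0$ be lower semicontinuous on $(0,\infty)$. By Eq. (13),

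$$
\langle\varphi(\tau/t)\rangle=\Big\langle\int_V\varphi(\tau(x)/t)\,dx\Big\rangle_0 .
$$

Write $\tau=\tau_0+\tau'$, where $\tau_0$ is the term $n=0$ of Eq. (5). Since $\|\mathbf b\|\le1$,

$$
0\le\tau'\le\sum_{n\ne0}\frac{\|\mathbf w_n\|^2}{(x-x_n)^2}.\tag{16}
$$

Put $\mathbf v=(1-i\hat K_0(x))^{-1}\mathbf w_0$. Multiplying the equation $(1+i\hat K_0)\mathbf b+i\mathbf w_0\mathbf w_0^\dagger\mathbf b/x=\mathbf a$ by $\mathbf v^\dagger$ gives $\mathbf w_0^\dagger\mathbf b/x=\mathbf v^\dagger\mathbf a/(x+i\mathbf v^\dagger\mathbf w_0)$. Therefore

$$
\tau_0=\frac1{\ell(x+\mathbf v^\dagger\hat K_0(x)\mathbf v,\ \mathbf v)},\qquad
\ell(y,\mathbf v)=\frac{\pi(y^2+\|\mathbf v\|^4)}{|\mathbf v^\dagger\mathbf a|^2}.\tag{17}
$$

At fixed $x$ and fixed $\mathbf w_n$, $n\ne0$, change variables from $\mathbf w_0$ to $\mathbf v$. Then substitute $x=y/t$ and $\mathbf v\to\mathbf v/\sqrt t$. This gives

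$$
t^{M+1}\langle\varphi(\tau/t)\rangle=\Big\langle\int_{tV}dy\int d^{2M}\mathbf v\ p(\mathbf w_0)\,\big|\det(1+i\hat K_0(y/t))\big|^2\varphi(\tau/t)\Big\rangle_0 .\tag{18}
$$

Here $\mathbf w_0=t^{-1/2}(1-i\hat K_0(y/t))\mathbf v$, and $p$ is its Gaussian density, whose maximum is $p(0)=\gamma^{-M}$. By Eqs. (16) and (17), for almost all $(y,\mathbf v)$,

$$
\tau/t\to1/\ell(y+\mathbf v^\dagger\hat K_0(0)\mathbf v,\mathbf v).
$$

The shift of $y$ does not affect the integral over $y$.

We need the volume of the set $\{\ell<\lambda\}$. Write $\|\mathbf v\|^2=\rho$ and $|\mathbf v^\dagger\mathbf a|^2=\nu\rho$. Then $d^{2M}\mathbf v$ is $\pi^M\rho^{M-1}d\rho/(M-1)!$ times the uniform probability on the sphere. At fixed $\nu$ the set is the disc $y^2+\rho^2<\lambda\nu\rho/\pi$. Over this disc $\rho^{M-1}$ integrates to $2B(M+\frac12,\frac32)(\lambda\nu/\pi)^{M+1}$, with $B$ the beta function. The spherical mean of $\nu^{M+1}$ is $(M+1)!(M-1)!/(2M)!$. Hence

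$$
\operatorname{vol}\{\ell<\lambda\}=\frac{\lambda^{M+1}}{4^MM!}.
$$

Fatou's lemma applied to Eq. (18) now gives

$$
\liminf_{t\to\infty}t^{M+1}\langle\varphi(\tau/t)\rangle\ge\frac{\mathcal B}{M!}\int_0^\infty\varphi(1/\lambda)\lambda^Md\lambda .
$$

The choices $\varphi(\sigma)=\sigma^{-1}e^{-1/\sigma}$ and $\varphi=\mathbf 1_{(1,\infty)}$ prove Eq. (15).

For the picket fence $V=(-\frac12,\frac12)$. The variable

$$
R=1+\sup_{x\in V}\Big(\|\hat K_0(x)\|+\sum_{n\ne0}\frac{\|\mathbf w_n\|^2}{(x-n)^2}\Big)
$$

does not involve $\mathbf w_0$. It has all moments, because $\|\hat K_0(x)-\hat K_0(0)\|\le\sum_{n\neq0}\|\mathbf w_n\|^2/n^2$.

In the scaled variables, $\tau_0>t$ forces $\|\mathbf v\|\le1$ and $|y|\le R$. If $\varphi(\tau/t)$ is replaced by $\mathbf 1[\tau_0>t]$, the integrand of Eq. (18) is thus supported in this set and bounded by $\gamma^{-M}R^{2M}$, so dominated convergence applies. By Eq. (16), the event $\tau>t$ implies $\tau_0>t-\sqrt t$ or $R>\sqrt t$. The probability of the latter decays faster than any power of $t$. Hence

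$$
t^{M+1}\operatorname{Prob}(\tau>t)\to\mathcal B/(M+1)! .
$$

Finally, with $\varphi(\sigma)=\sigma^{-1}e^{-1/\sigma}$, Eq. (6) reads

$$
I\mathcal P(I)=\int_0^\infty\varphi'(\sigma)\operatorname{Prob}(\tau>\sigma I)\,d\sigma .
$$

Since $|\varphi'(\sigma)|\sigma^{-M-1}$ is integrable, dominated convergence gives $I^{M+2}\mathcal P(I)\to(M+1)\mathcal B$.

### B. A chain of entire functions

We first reduce to equivalent channels. Write $\hat K_0(0)=\hat\gamma^{1/2}\hat X\hat\gamma^{1/2}$ with $\hat\gamma=\operatorname{diag}(\gamma_c)$. The law of $\hat X$ does not depend on the $\gamma_c$ and is invariant under permutations of the channels. Since $|\det(1+i\hat K_0)|^2=\det(1+\hat K_0\hat K_0^\dagger)$, the Cauchy–Binet formula gives

$$
D=\sum_{|C|=|C'|}\ \prod_{c\in C}\gamma_c\prod_{c\in C'}\gamma_c\ \mathbb E_w|\det\hat X_{CC'}|^2,
$$

where $C,C'\subset\{1,\dots,M\}$. Average each monomial over permutations of the channels and use the inequality of arithmetic and geometric means. This yields

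$$
D(\gamma_1,\dots,\gamma_M)\ge D(\gamma,\dots,\gamma).\tag{19}
$$

The terms $C=C'=\{c\}$ make this strict unless all $\gamma_c$ are equal. From now on $\gamma_c=\gamma$.

Put $\alpha=i\gamma/\pi$ and define

$$
f(z)=\lim_{N\to\infty}(z-x_0)\prod_{0<|n|\le N}\frac{z-x_n}{x_0-x_n},\qquad E_j=\Big(1+\alpha\frac d{dz}\Big)^jf .\tag{20}
$$

The limit is locally uniform by Eq. (2). Translating the spectrum translates $f$, up to a real constant factor that cancels from every ratio below. We write $h^*(z)=\overline{h(\bar z)}$.

The Gaussian average in Eq. (14) is computed in Appendix A. For $x_0=0$ the result is

$$
(M+1)(M+2)\,D=\frac{\operatorname{Re}\big[\overline{E_{M+1}(0)}E_{M+2}(0)\big]}{|E_1(0)|^2}.\tag{21}
$$

For real $x$ let $k_j(x)=-\pi^{-1}\operatorname{Im}\big[E_j'(x)\overline{E_j(x)}\big]$. Then

$$
\operatorname{Re}\big[\overline{E_j}E_{j+1}\big]=|E_j|^2+\gamma k_j,\qquad \gamma k_1(x_n)=|E_1(x_n)|^2,\tag{22}
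$$

and therefore

$$
(M+1)(M+2)\,D=\Big|\frac{E_{M+1}(0)}{E_1(0)}\Big|^2+\frac{k_{M+1}(0)}{k_1(0)} .\tag{23}
$$

We need two properties of the $E_j$. The first is that for $\operatorname{Im}z\ge0$,

$$
|E_j^*(z)|\le|E_j(z)|\le|E_{j+1}(z)| .\tag{24}
$$

To see this, let $E$ be a polynomial with all its zeros $\zeta$ in the closed lower half-plane. For $\operatorname{Im}z>0$ we have $|E^*|\le|E|$ and

$$
\operatorname{Re}\frac{E+\alpha E'}{E}=1+\frac\gamma\pi\sum_\zeta\frac{\operatorname{Im}(z-\zeta)}{|z-\zeta|^2}\ge1 .
$$

So $E+\alpha E'$ is again such a polynomial, and $|E+\alpha E'|\ge|E|$. Induction and the limit $N\to\infty$ prove Eq. (24).

On the real axis $|E_1|^2=f^2+|\alpha|^2f'^2>0$, because the levels are simple. Hence for $j\ge1$ the function $E_j$ has no zeros in the closed upper half-plane.

The second property is

$$
\frac{E_j(z)}{f(z)}\to(1\pm\gamma)^j\quad\text{as }\operatorname{Im}z\to\pm\infty,\tag{25}
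$$

uniformly for bounded $\operatorname{Re}z$. Indeed, Eq. (2) and dominated convergence give

$$
\frac{f'}{f}-\pi\cot\pi z=\sum_n\frac{x_n-n}{(z-x_n)(z-n)}\to0 .
$$

Thus $f'/f\to\mp i\pi$, and the derivatives of $f'/f$ tend to zero by Cauchy's estimates. It follows that $f^{(m)}/f\to(\mp i\pi)^m$, which gives Eq. (25).

We shall use the numbers

$$
\mu_j=\frac{(1+\gamma)^j-(1-\gamma)^j}{2\gamma},\qquad\text{which satisfy}\qquad\mu_j^2+\tfrac12\mu_{2j}=\mu_j\mu_{j+1}.\tag{26}
$$

For the spectrum $\mathbb Z$ we have $f=\pi^{-1}\sin\pi z$ and $E_j(0)/E_1(0)=\mu_j$.

### C. A sum rule for the first term

Fix $j\ge1$ and put $\phi_n=E_j(x_n)/E_1(x_n)$. We claim that

$$
\langle|\phi_0|^2\rangle_0\ge\mu_j^2 .\tag{27}
$$

We may assume $\langle|\phi_0|\rangle_0<\infty$. It then suffices to prove that $\langle\phi_0\rangle_0=\mu_j$.

The function $\psi=E_j/f$ has residue $\alpha\phi_n$ at $x_n$. By Eq. (25), $S(m)=\sup_{y}|\psi(m+iy)|$ is almost surely finite for each integer $m$, and its law does not depend on $m$. By Fatou's lemma, $S(m)+S(-m)$ almost surely stays bounded along some sequence $m\to\infty$.

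Fix $y\geq1$ and integrate $\psi(z)\,y/(z^2+y^2)$ around the strip $|\operatorname{Re}z|\le m$. The horizontal sides, pushed to infinity, contribute nothing by Eq. (25). The vertical sides contribute $O(1/m)$ along the chosen sequence. The residue theorem gives

$$
\frac{\psi(iy)-\psi(-iy)}{2\gamma}=\sum_n\phi_nP_y(x_n),\qquad P_y(x)=\frac{y}{\pi(x^2+y^2)}.\tag{28}
$$

By Eq. (13) the series converges absolutely, and its mean is $\langle\phi_0\rangle_0$ for every $y$.

For $y\ge1$ the modulus of the series is at most a constant times $\int P_y(x)Z(x)dx$, where $Z(x)=\sum_{|x_n-x|\le1}|\phi_n|$. The variables $Z(x)$ are integrable and identically distributed, so these averages are uniformly integrable. The left side of Eq. (28) tends to $\mu_j$ as $y\to\infty$. Taking means gives $\langle\phi_0\rangle_0=\mu_j$, and Eq. (27) follows.

### D. A reproducing-kernel inequality for the second term

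The central step is the inequality

$$
\Big\langle\frac{k_{M+1}(0)}{k_1(0)}\Big\rangle_0\ge\frac{\mu_{2M+2}}2 .\tag{29}
$$

We use the following theorem of de Branges [10, Secs. 19–21]. Let $E$ be entire, with $|E^*|<|E|$ in the open upper half-plane. Consider the entire functions $h$ such that $h/E$ and $h^*/E$ belong to the Hardy space $H^2$ of that half-plane. They form a Hilbert space with squared norm $\int_{\mathbb R}|h/E|^2dx$ and reproducing kernel

$$
\frac{E(z)\overline{E(w)}-E^*(z)E(\bar w)}{2\pi i(\bar w-z)} .\tag{30}
$$

Each $E_j$ with $j\ge1$ qualifies, by Eqs. (24), (25) and the maximum principle. Call its space $\mathcal H_j$ and its norm $\|\cdot\|_j$. The kernel at $z=w=x\in\mathbb R$ equals $k_j(x)$. By Eq. (24),

$$
\mathcal H_j\subset\mathcal H_{j+1},\qquad\|h\|_{j+1}\le\|h\|_j .
$$

*Orthogonalization along the spectrum.* Define

$$
h_n(z)=\frac{\sqrt\gamma}{\pi}\,\frac{f(z)}{z-x_n}.
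$$

For $E=E_1$ and $w=x_n$, the kernel (30) equals $\pi^{-2}\gamma f'(x_n)f(z)/(z-x_n)$. So, up to sign, $h_n$ is the normalized kernel of $\mathcal H_1$ at $x_n$. Since $h_m(x_n)=0$ for $m\ne n$, the $h_n$ are orthonormal in $\mathcal H_1$, and $|h_n(x_n)|^2=k_1(x_n)$.

In $\mathcal H_j$, subtract from $h_n$ its projection onto the closed span of $\{h_m:m<n\}$. Call the remainder $\tilde h_{j,n}$, and put $d_{j,n}=\|\tilde h_{j,n}\|_j^2$. In particular $d_{1,n}=1$.

Evaluation at $x_n$ is continuous and vanishes on that span, so $\tilde h_{j,n}(x_n)=h_n(x_n)$. The reproducing property gives

$$
k_1(x_n)\le k_j(x_n)\,d_{j,n}.\tag{31}
$$

Thus $d_{j,n}>0$. The functions $\chi_{j,n}=\tilde h_{j,n}/\sqrt{d_{j,n}}$, $n\in\mathbb Z$, are orthonormal in $\mathcal H_j$ by construction. Bessel's inequality, applied to the kernel, gives

$$
\sum_n|\chi_{j,n}(x)|^2\le k_j(x).\tag{32}
$$

The closed span in $\mathcal H_j$ is contained in the closed span in $\mathcal H_{j+1}$. Since $\tilde h_{j+1,n}$ has the least norm among all possible remainders,

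$$
d_{j+1,n}\le\|\tilde h_{j,n}\|_{j+1}^2=d_{j,n}\int\Big|\frac{\chi_{j,n}(x)}{E_{j+1}(x)}\Big|^2dx .
$$

These objects are measurable, being limits of finite Gram–Schmidt constructions. The numbers $d_{j,n}$ and the ratios $\chi_{j,n}/E_{j+1}$ move with the levels under translations. We may therefore apply Eq. (13), followed by Eq. (32):

$$
\Big\langle\frac{d_{j+1,0}}{d_{j,0}}\Big\rangle_0
\le\Big\langle\sum_n\Big|\frac{\chi_{j,n}(0)}{E_{j+1}(0)}\Big|^2\Big\rangle
\le\Big\langle\frac{k_j(0)}{|E_{j+1}(0)|^2}\Big\rangle .\tag{33}
$$

The last average is taken at a typical energy rather than at a level, and so can be controlled by analyticity.

*Estimate of one step.* Put $q=E_j/E_{j+1}$ and $\Theta=E_{j+1}^*/E_{j+1}$. On the real axis $|\Theta|=1$ and $\bar q\Theta=E_j^*/E_{j+1}$.

By Eq. (24), the functions $q$, $\Theta$ and $E_j^*/E_{j+1}$ are analytic and bounded by one in the closed upper half-plane. Poisson's formula and stationarity show that the mean of each at $z=0$ equals its mean at $z=iy$. This is the analyticity–ergodicity argument of [16,17]. Letting $y\to\infty$ and using Eq. (25), we find at $z=0$

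$$
\langle q\rangle=\frac1{1+\gamma},\qquad\langle\Theta\rangle=r^{j+1},\qquad\langle\bar q\Theta\rangle=\frac{r^j}{1+\gamma}.
$$

The Cauchy–Schwarz inequality for the covariance of $q$ and $\Theta$ gives

$$
\langle|q|^2\rangle-|\langle q\rangle|^2\ge\frac{r^{2j}(1-r)^2}{(1+\gamma)^2(1-r^{2j+2})}.\tag{34}
$$

By Eq. (22), $\gamma k_j/|E_{j+1}|^2=\operatorname{Re}q-|q|^2$. Using $(1-r)^2=\gamma(1-r^2)$, we obtain

$$
\Big\langle\frac{k_j(0)}{|E_{j+1}(0)|^2}\Big\rangle\le\frac1{(1+\gamma)^2}\,\frac{1-r^{2j}}{1-r^{2j+2}}=\frac{\mu_{2j}}{\mu_{2j+2}}.\tag{35}
$$

*Multiplying the steps.* The function $1/(y_1\cdots y_M)$ is convex for positive arguments. Apply in turn Eq. (31), Jensen's inequality, and Eqs. (33) and (35):

$$
\Big\langle\frac{k_{M+1}(0)}{k_1(0)}\Big\rangle_0
\ge\Big\langle\prod_{j=1}^M\frac{d_{j,0}}{d_{j+1,0}}\Big\rangle_0
\ge\prod_{j=1}^M\Big\langle\frac{d_{j+1,0}}{d_{j,0}}\Big\rangle_0^{-1}
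\ge\frac{\mu_{2M+2}}{\mu_2}.\tag{36}
$$

Since $\mu_2=2$, this is Eq. (29).

### E. The bound and the cases of equality

Equations (19), (23), (26), (27) and (29) give

$$
\langle D\rangle_0\ge\frac{\mu_{M+1}\mu_{M+2}}{(M+1)(M+2)},\qquad
\mathcal B\ge\frac{\mu_{M+1}\mu_{M+2}}{(M+2)(4\gamma)^M}=A_M(r).\tag{37}
$$

The last identity uses $4\gamma=(1+\gamma)^2(1-r^2)$ and $2\gamma=(1+\gamma)(1-r)$. Together with Eq. (15), this proves Eqs. (8) and (12).

For the picket fence with equivalent channels, Eq. (21) shows that Eq. (37) is an equality. By Sec. III A, so are Eqs. (8) and (12).

Conversely, suppose that Eq. (8) or Eq. (12) is an equality. Then $\mathcal B=A_M(r)$, so the couplings are equal by the strictness of Eq. (19). All inequalities in Eq. (36) must also be equalities, and hence so must Eq. (34) for $j=1$.

It follows that $q(0)=c_0+c_1\Theta(0)$ almost surely, with nonrandom constants $c_0,c_1$. By stationarity and continuity, $E_1=c_0E_2+c_1E_2^*$ identically. This means that

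$$
Q\Big(\alpha\frac d{dz}\Big)f=0,\qquad Q(s)=(1+s)-c_0(1+s)^2-c_1(1-s)^2 .
$$

The polynomial $Q$ is not zero, because $1+s$, $(1+s)^2$ and $(1-s)^2$ are linearly independent. Dividing the equation by $f$ and letting $z\to\pm i\infty$ gives $Q(\pm\gamma)=0$. Thus $Q$ is a nonzero multiple of $s^2-\gamma^2$, and $f''=-\pi^2f$. The levels therefore form a translate of $\mathbb Z$, and stationarity makes the shift uniform. This completes the proof.

## IV. Conclusion

For a lossless cavity with independent complex Gaussian modes, no admissible spectrum gives a faster decay than the law $I^{-(M+2)}$ of [1]. With equivalent channels the coefficient is smallest precisely for equidistant levels. At perfect coupling the whole gain available from rearranging the levels is the factor $(M+2)/2$, both for the single-point intensity and for the limiting maximum. Tuning the couplings as well leaves the gain below $(M+3)/2$.

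Several questions remain open. For prescribed unequal couplings Eq. (8) is strict, and we have not identified the best constant. Our statements concern the far tail, and we do not know whether the picket fence also minimizes the finite moments of the intensity. Systems with time-reversal invariance would need a substitute for Eq. (21), which relies on the amplitudes being complex.

## Appendix A: The Gaussian average

We prove Eq. (21) for the truncation $|n|\le N$. The limit $N\to\infty$ then follows from the $L^p$ convergence of $\hat K_0(0)$ and the locally uniform convergence in Eq. (20).

Write $i\hat K_0(0)=\alpha\hat Y$ with $\hat Y=\hat G\hat T\hat G^\dagger$. Here $\hat T=\operatorname{diag}(-1/x_n)_{n\ne0}$, and $\hat G$ is an $M\times2N$ matrix of independent standard complex Gaussians. Let $e_p$ be the elementary symmetric functions of the numbers $-1/x_n$, with $e_{-1}=0$, and put $[m]_p=m(m-1)\cdots(m-p+1)$. Then $f(z)=\sum_pe_{p-1}z^p$, so

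$$
E_j(0)=\sum_p[j]_p\,\alpha^pe_{p-1},\qquad
\frac{E_{j+1}(0)}{(j+1)\alpha}=\sum_p[j]_p\,\alpha^pe_p .\tag{A1}
$$

For $p>p'\ge0$, let $\lambda$ be the partition with column lengths $p-1$ and $p'$, and let $s_\lambda$ be its Schur function. The dual Cauchy and dual Jacobi–Trudi identities [18, Ch. I] give

$$
\det(1+\alpha\hat Y)\det(1+\bar\alpha\hat Y)=\sum_{p>p'}\frac{\alpha^p\bar\alpha^{p'}-\alpha^{p'}\bar\alpha^p}{\alpha-\bar\alpha}\,s_\lambda(\hat Y),
$$

$$
s_\lambda(\hat T)=e_{p-1}e_{p'}-e_pe_{p'-1}.
$$

The Gaussian mean of a Schur function is [19]

$$
\mathbb E\,s_\lambda(\hat G\hat T\hat G^\dagger)=s_\lambda(\hat T)\prod_{(i,j)\in\lambda}(M+j-i).
$$

For our $\lambda$ the product equals $[M]_{p-1}[M+1]_{p'}=[M+1]_p[M+1]_{p'}/(M+1)$. By antisymmetry in $p,p'$,

$$
D=\frac1{(M+1)(\alpha-\bar\alpha)}\sum_{p,p'\ge0}[M+1]_p[M+1]_{p'}\,\alpha^p\bar\alpha^{p'}\,(e_{p-1}e_{p'}-e_pe_{p'-1}).
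$$

The double sum factorizes by Eq. (A1). Since $\bar\alpha=-\alpha$,

$$
D=\frac{E_{M+1}(0)\overline{E_{M+2}(0)}+E_{M+2}(0)\overline{E_{M+1}(0)}}{2(M+1)(M+2)|\alpha|^2}.
$$

As $E_1(0)=\alpha$, this is Eq. (21).

## Appendix B: Relation to Fyodorov and Safonova [1]

Take equivalent channels, $\mathcal I=1$ and $g=(\gamma+\gamma^{-1})/2$. The result of [1] has the form $\mathcal P=\frac d{dI}I\frac d{dI}\mathcal F_M$, where for large $I$

$$
\mathcal F_M(I)\simeq(2I)^{-M-1}\int_{-1}^1(\lambda+g)^Md\lambda .
$$

Hence $\mathcal A_{\rm GUE}=2^{-M-1}[(g+1)^{M+1}-(g-1)^{M+1}]$. Since $g+1=2/(1-r^2)$ and $g-1=2r^2/(1-r^2)$, this is Eq. (9).

The following formal computation checks our constants and is not used in the proofs. Conditioning the GUE on a level at the origin weights the remaining levels by their squared characteristic polynomial. The correlator of $f(z)/z$ and $f(z')/z'$ therefore reduces to the normalized correlator of two characteristic polynomials, which is the sine kernel $\frac12\int_{-1}^1e^{-i\pi\lambda(z-z')}d\lambda$. Inserting it into Eq. (21) gives

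$$
\langle D\rangle_0=\frac12\int_{-1}^1(1+\gamma\lambda)^{2M+1}d\lambda,\qquad
\mathcal B=\frac{1-r^{2M+2}}{(1-r^2)^{M+1}},
$$

in agreement with the supersymmetric result for every $M$ and $\gamma$.
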